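# Exact Asymptotics of Common Event Tethering for Rare Events with Arbitrarily Dependent Sub-Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Common event tethering (CET) fits a model for a rare outcome by pulling its coefficients toward those of a related outcome. It is needed when there are few events per feature, but its theory assumes many. We derive the exact asymptotic behavior of tethered logistic regression when the event rates tend to zero and the number of features is at most proportional to the number of events. The features must be sub-Gaussian, and the penalty must be strongly convex on the scale of the event count. Features and labels may be arbitrarily dependent, the model may be misspecified, and the penalty may be nonsmooth. Each patient's fitted score is asymptotically Gaussian, with mean and variance determined by one convex program. The answer can differ from both the classical formulas and those for Gaussian features: even a tether to the true coefficients can leave a bias that does not vanish. For a correctly specified model in which the two events' coefficients differ by an isotropic Gaussian vector of known variance, we also find the smallest asymptotic risk of any method and attain it in closed form.

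## 1 INTRODUCTION

A clinical cohort can contain thousands of patients and still hold little information about a rare outcome. Lanners et al. [2024] address this by tethering the rare outcome's coefficients to those of a more common one. They ask how the benefit depends on event rates and event similarity, and they answer with a Taylor expansion in fixed dimension.

Their applications lie far from that regime. The autism model has 512 features and, by the reported splits, about 240 training events. The features are pooled embeddings of medical codes, so they are dependent, and their scale may vary between patients. Both labels come from the same children. The $L_1$ tether used in the experiments is not analyzed.

High-dimensional statistics offers exact formulas when events are few relative to features. These formulas rest on Gaussian features, or on structure such as independence or concentration that makes features behave similarly. Health records give little reason to expect such structure.

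We show that it is unnecessary for rare events. A tail condition on the features is enough to determine the estimator's limiting behavior. The formulas contain one new ingredient: each patient is reweighted by the exponential of half the variance of that patient's fitted score.

**Contributions.** All results assume sub-Gaussian features, vanishing event rates, a number of features at most proportional to the number of events, and a strongly convex penalty, as specified in Section 2.

- We characterize CET logistic regression for any fixed number of dependent outcomes with comparable event counts, including the $L_1$ and $L_2$ tethers (Theorem 4.1). This gives the limiting log-loss and, in the absence of ties, the AUC (Corollary 4.2).
- We exhibit a persistent bias that neither the fixed-dimension theory nor a Gaussian model of the features predicts (Proposition 4.3).
- Under a logistic model with Gaussian dissimilarity between the events, we find the optimal risk and a method that attains it. We also give a condition under which ordinary CET is optimal, and one under which no linear score is (Theorem 4.4).

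Section 2 gives the assumptions and earlier work. Section 3 defines the estimators, and Section 4 states the results. Appendix A contains the proofs.

## 2 SETUP AND RELATED WORK

Patient $i$ has features $x_i\in\mathbb R^p$ and labels $y_i\in\{0,1\}^M$. We condition on the labels, so their joint distribution is unrestricted. Let $n_k$ patients have event $k$, and put $n=n_1$ and $r_k=n_k/n$. The $N$ patients with no event are *controls*, and the others are *cases*. We stack the slopes as $\theta=[\theta_1,\dots,\theta_M]$ and penalize them by $n\,g(\theta)$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. A vector $x$ is *$K$-sub-Gaussian* if $\mathbb E\exp\{(u'x)^2/K^2\}\le2$ for every unit vector $u$. We let $n\to\infty$ with $M$ and $K\ge1$ fixed. Everything else may change with $n$.

**(A1) Rare events.** $N/n\to\infty$, $p\le Kn$, and $1/K\le r_k\le K$.

**(A2) Features.** Given the labels, patients are independent and each $x_i$ is $K$-sub-Gaussian. The controls share a law $P_0$.

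**(A3) Penalty.** $g:\mathbb R^{Mp}\to[0,\infty)$ is $K^{-1}$-strongly convex, and $g(b)=0$ for some $b$ with $\|b\|\le K$.

We take $P_0$ to have bounded support, so that all integrals below are finite. No constant depends on the bound. An unbounded $P_0$ can be conditioned on a ball so large that the law of the data changes by $o(1)$ in total variation. We write $\mathbb E_0$ for expectation under $P_0$ and
$$\Lambda(\beta)=\log\mathbb E_0e^{\beta'x}.$$

Assumption (A2) does not require independent coordinates, a density, concentration of $\|x\|$, or a logistic relation between features and labels. It is preserved by mixing any number of subpopulations. It excludes covariance matrices with diverging eigenvalues, and standardized indicators of codes that a vanishing fraction of patients carry.

### 2.1 LOGISTIC REGRESSION FOR RARE EVENTS

Owen [2007] showed, in fixed dimension, that logistic regression with infinitely many controls depends on the cases only through their mean. Our proof starts from this observation. Wang [2020] showed that the number of events governs the convergence rate. The analysis of Lanners et al. [2024] follows the ridge expansion of le Cessie and van Houwelingen [1992]. Finite-sample versions of such expansions require an effective dimension that is small relative to the sample size [Spokoiny, 2024].

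### 2.2 EXACT HIGH-DIMENSIONAL ASYMPTOTICS

For Gaussian features, Sur and Candès [2019] characterize the logistic MLE, Salehi et al. [2019] add a penalty, and Dhifallah and Lu [2021] shrink toward a source model. Sterzinger [2026] treats a penalized fit with an intercept. Barbier et al. [2019] give Bayes risks for features with independent coordinates.

Montanari and Saeed [2022] carry Gaussian answers over to features whose relevant projections are nearly normal, and Dandi et al. [2023] do so for mixtures. Answers that differ from the Gaussian ones are known for randomly scaled features [El Karoui, 2018, Adomaityte et al., 2023] and linear factor models [Mai and Liao, 2025]. Yaakoubi et al. [2026] propose a characterization under a concentration assumption on the data.

These are the closest results we know. Each assumes structure beyond a tail bound. They allow event rates that stay positive, which we do not, so our theorem does not contain them.

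### 2.3 OTHER IDEAS USED HERE

Penalizing differences between tasks goes back to Evgeniou and Pontil [2004]. Our main lemma is related to the theorems of Sudakov [1978] and Diaconis and Freedman [1984] on projections in uniformly random directions. We need directions drawn from an arbitrary sub-Gaussian law, and obtain them by combining Talagrand's comparison theorem with the inequality of Chatterjee [2009].

Our Gaussian coupling uses smoothing and Hermite expansions, as in Zhai [2018] and Bonis [2020]. Celentano et al. [2023] study fixed-point equations through a convex program on a Hilbert space, as we do. Adjusting a predicted risk for posterior variance appears in MacKay [1992].

## 3 TETHERED ESTIMATORS

### 3.1 CET LOGISTIC REGRESSION

Let $\hat\theta$ be the slopes that solve
$$\min_{\alpha,\theta}\ \sum_{k=1}^M\sum_i\Big[\log\big(1+e^{\alpha_k+\theta_k'x_i}\big)-y_{i,k}(\alpha_k+\theta_k'x_i)\Big]+n\,g(\theta).\tag{1}$$
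The intercepts are unpenalized because the events have different rates.

*Joint CET-LR* has $M=2$ and
$$g(\theta)=\tfrac\lambda2\|\theta\|^2+\tau\|\theta_1-\theta_2\|^2\quad\text{or}\quad g(\theta)=\tfrac\lambda2\|\theta\|^2+\tau\|\theta_1-\theta_2\|_1 .$$
Both satisfy (A3) for $\lambda\ge1/K$ and every $\tau\ge0$. So do their all-pairs versions for $M>2$.

*Two-step CET-LR* has $M=1$ and $g(\theta)=\frac{s}{2n}\|\theta-b\|^2$ with $s\ge n/K$. The *anchor* $b$ is the common event's slope, or an independent estimate of it on which we condition. The common event may then have any rate. Theorem 4.1 also holds if $b$ is replaced in (1) by an estimate $b+o_P(1)$ computed from the same patients (see Lemma A.3).

### 3.2 REWEIGHTED CET

Given $b$ and $s$, weight each control in proportion to $\exp\{b'x+\|x\|^2/(2s)\}$. Let $\hat m$ and $\hat S$ be the weighted averages of $x$ and $xx'$, and let $\bar z$ be the mean feature vector of the $n$ rare cases. Define
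$$\hat V=(n\hat S+sI)^{-1},\qquad\check\theta=b+n\hat V(\bar z-\hat m),\qquad\check f(x)=\check\theta'x+\tfrac12x'\hat Vx.\tag{2}$$
Up to an intercept, $\check f$ is the predicted log-odds.

## 4 THEORETICAL RESULTS

### 4.1 CET-LR ASYMPTOTIC PROPERTIES

Let
$$a=\frac1n\sum_iy_i\otimes x_i,\qquad\mu=\mathbb Ea,\qquad\Gamma=\operatorname{Cov}(a),\qquad a^\circ\sim\mathcal N(\mu,\Gamma).$$
Block $k$ of $a$ sums over the patients with event $k$. Patients with several events produce the off-diagonal blocks of $\Gamma$, which account for dependence between the labels.

The unknowns are vectors $\bar\theta_k$ and positive semidefinite matrices $\Sigma_k$. They define reweighted populations
$$Q_k(dx)\propto\exp\big(\bar\theta_k'x+\tfrac12x'\Sigma_kx\big)P_0(dx),\qquad m_k=\mathbb E_{Q_k}x,\qquad S_k=\mathbb E_{Q_k}xx',\tag{3}$$
and a penalized least squares rule
$$F(u)=\arg\min_\theta\Big\{\sum_kr_k\Big[m_k'\theta_k+\tfrac12(\theta_k-\bar\theta_k)'S_k(\theta_k-\bar\theta_k)\Big]-u'\theta+g(\theta)\Big\}.\tag{4}$$
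The system is closed by requiring
$$\bar\theta_k=\mathbb EF_k(a^\circ),\qquad\Sigma_k=\operatorname{Cov}F_k(a^\circ),\qquad k=1,\dots,M.\tag{5}$$

**Theorem 4.1 (Exact Asymptotics of CET-LR).** *Assume (A1)–(A3).*

*(a) Equations (3)–(5) have exactly one solution.*

*(b) $\|\hat\theta-F(a)\|\to0$ in probability. Moreover, $a^\circ$ can be coupled with the data so that $\|\hat\theta-F(a^\circ)\|\to0$ in probability.*

*(c) Let $x$ be independent of the data and sub-Gaussian with a bounded constant. Let $\phi_n(x,u)$ be measurable, bounded by 1 and 1-Lipschitz in $u$. With $Z\sim\mathcal N(0,1)$ independent of $x$,*
$$\mathbb E_x\,\phi_n(x,\hat\theta_k'x)=\mathbb E\,\phi_n\Big(x,\ \bar\theta_k'x+\sqrt{x'\Sigma_kx}\;Z\Big)+o_P(1).\tag{6}$$

The test function may depend on $x$ in any way. Equation (6) therefore describes performance within subgroups, and the joint law of fitted and true risk, even if the true risk is nonlinear. Scores need not be Gaussian across patients. With an $L_1$ tether, the coefficients need not be Gaussian either.

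The proof has three steps. Rarity makes $\hat\theta$ nearly a Lipschitz function of $a$, and $a$ is close to a Gaussian vector. Next, a Lipschitz function of a Gaussian vector has a nearly normal projection on most patients' features. The loss therefore sees an estimation rule only through its mean and covariance, and minimizing over rules gives (3)–(5).

### 4.2 PREDICTIVE PERFORMANCE

Let $x^+$ be a new rare case and $x^-\sim P_0$ an independent new control. In the rare event limit, the cross-entropy per event of a slope $\beta$ with its best intercept is $\ell(\beta)=\Lambda(\beta)-\beta'\mathbb Ex^+$, up to an additive constant.

**Corollary 4.2 (Log-Loss and AUC).** *Assume (A1)–(A3), and let $x^+$ be $K$-sub-Gaussian. Then*
$$\ell(\hat\theta_1)=\log\mathbb E_0\exp\big(\bar\theta_1'x+\tfrac12x'\Sigma_1x\big)-\bar\theta_1'\mathbb Ex^++o_P(1).$$
*Put $d=x^+-x^-$ and $U=\bar\theta_1'd+\sqrt{d'\Sigma_1d}\,Z$. If $\lim_{\varepsilon\downarrow0}\limsup_nP(|U|\le\varepsilon)=0$, then*
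$$\operatorname{AUC}(\hat\theta_1)=P(U>0)+o_P(1).$$

Solving the system with and without a tether gives the limiting gain or loss from tethering, as a function of the event counts, their overlap and the case distributions.

### 4.3 THE TWO-STEP APPROACH

For two-step CET-LR with $\lambda=s/n$, the rule (4) is affine, and Theorem 4.1 reads
$$\hat\theta_1=\bar\theta_1+(S_1+\lambda I)^{-1}(a-\mu)+o_P(1),$$
$$m_1+\lambda(\bar\theta_1-b)=\mu,\qquad\Sigma_1=(S_1+\lambda I)^{-1}\Gamma(S_1+\lambda I)^{-1}.\tag{7}$$
The variance has the sandwich form of Lanners et al. [2024, Theorem 4.1]. However, the moments in both equations are computed with the extra weight $\exp(x'\Sigma_1x/2)$. In fixed dimension this weight tends to one. When $p$ is proportional to $n$, it can differ between patients by a constant factor.

**Proposition 4.3 (Bias Under a Perfect Tether).** *Let cases and controls both have features $x=(u,\mathbf 1\{u=1\}\epsilon)$, where $u$ and the $p-1$ entries of $\epsilon$ are independent uniform signs. The true slope is zero. Take $b=0$, and fix $\kappa=(p-1)/n>0$ and $\lambda=s/n>0$. Then the two-step CET-LR coefficient of $u$ converges in probability to $t=-(2q-1)/\lambda<0$, where $q\in(\frac12,1)$ is the unique root of*
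$$\log\frac q{1-q}+\frac{2(2q-1)}\lambda=\frac\kappa{4(q+\lambda)^2}.\tag{8}$$

Here $u$ marks the half of the patients who have a nonempty record. For $\kappa=1$ and $\lambda=0.1$, we get $t\approx-0.30$. The fitted odds ratio between the two groups is about $0.55$, although the true one is 1. The fixed-dimension formula gives zero bias. So do Gaussian features with the same mean and covariance, by symmetry.

### 4.4 THE BEST USE OF A COMMON EVENT

To compare CET with all other methods, we need a model of event similarity. We use the one implicit in the $L_2$ tether.

**(A4) Gaussian dissimilarity.** $M=1$, (A1) holds, and $P_0$ is $K$-sub-Gaussian. The rare event's slope is $\theta\sim\mathcal N(b,I/s)$, where $b$ and $s$ are known, $\|b\|\le K$ and $1/K\le s/n\le K$. Given $\theta$, patients are independent, controls have law $P_0$, and cases have law $P_\theta\propto e^{\theta'x}P_0$.

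The last condition is the logistic model written conditionally on the labels. For a predicted log-odds function $f$, let $P_f\propto e^fP_0$. The excess log-loss per event is $\mathcal R(f)=\mathrm{KL}(P_\theta\|P_f)$. Define
$$Q\propto e^{b'x+\|x\|^2/(2s)}P_0,\qquad m=\mathbb E_Qx,\qquad S=\mathbb E_Qxx',\qquad V=(nS+sI)^{-1}.$$

**Theorem 4.4 (Optimal Risk).** *Assume (A4).*

*(a) Reweighted CET satisfies*
$$\mathbb E\big|\mathcal R(\check f)-\tfrac12\operatorname{tr}(SV)\big|\to0,\qquad\mathbb E\|\check\theta-\theta\|^2=\operatorname{tr}V+o(1).$$

*(b) Every predictor $f$ and estimator $\tilde\theta$, even with knowledge of $P_0$, satisfy*
$$\mathbb E\mathcal R(f)\ge\tfrac12\operatorname{tr}(SV)-o(1),\qquad\mathbb E\|\tilde\theta-\theta\|^2\ge\operatorname{tr}V-o(1).$$

*(c) Suppose $x'Vx$ is within $o_P(1)$ of a constant under $P_0$. Then two-step CET-LR equals $\check\theta+o_P(1)$, and its excess log-loss is $\frac12\operatorname{tr}(SV)+o_P(1)$.*

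*(d) If a linear score $f(x)=\tilde\theta'x$ has $\mathbb E\mathcal R(f)=\frac12\operatorname{tr}(SV)+o(1)$, then $x'Vx$ is within $o_P(1)$ of an affine function of $x$ under $P_0$.*

When $S=I$, the optimal log-loss is $p/\{2(n+s)\}$. The tether is then worth $s=p/\mathbb E\|\theta-b\|^2$ additional rare cases, and no method extracts more.

Part (d) covers every linear score, including CET-LR with a cosine penalty. For example, take $b=0$ and $p=n=s$, and let $x$ be zero or a vector of independent signs with equal probability. Then $x'Vx$ takes two values at least $\frac12$ apart. It is even and $P_0$ is symmetric, so an affine approximation would yield a constant one. Every linear score therefore falls short of (2) by a gap that does not vanish.

## 5 CONCLUSION

For rare events, sub-Gaussian tails suffice for an exact theory of strongly convex tethering with few events per feature. The theory has the form of a penalized Gaussian linear model, with moments taken over a population reweighted by each patient's score variance.

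**Bias Across Patient Groups.** Proposition 4.3 shows that a group with richer records can receive a spuriously protective coefficient, even if the anchor is unbiased. This is separate from any bias inherited from the common outcome.

**Limitations & Future Work.** Our results are asymptotic, and one error bound in Lemma A.3 decays only as $1/\log(N/n)$. We have not assessed their accuracy in finite cohorts. Theorem 4.1 does not cover the nonconvex cosine penalty, an encoder trained on the same patients, or standardized codes that are very sparse. Theorem 4.4 is an average-case statement with known $s$.

## References

U. Adomaityte, G. Sicuro, and P. Vivo. Classification of heavy-tailed features in high dimensions: a superstatistical approach. *NeurIPS*, 2023.

J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

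T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Relat. Fields*, 2020.

M. Celentano, A. Montanari, and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, 2023.

S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields*, 2009.

Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro, and L. Zdeborová. Universality laws for Gaussian mixtures in generalized linear models. *NeurIPS*, 2023.

A. Dembo, T. Cover, and J. Thomas. Information theoretic inequalities. *IEEE Trans. Inf. Theory*, 1991.

O. Dhifallah and Y. M. Lu. Phase transitions in transfer learning for high-dimensional perceptrons. *Entropy*, 2021.

P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.

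N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Relat. Fields*, 2018.

T. Evgeniou and M. Pontil. Regularized multi-task learning. *KDD*, 2004.

Q. Lanners, Q. Weng, M.-L. Meng, and M. M. Engelhard. Common event tethering to improve prediction of rare clinical events. *UAI*, 2024.

S. le Cessie and J. C. van Houwelingen. Ridge estimators in logistic regression. *Applied Statistics*, 1992.

D. MacKay. The evidence framework applied to classification networks. *Neural Computation*, 1992.

X. Mai and Z. Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. *ICLR*, 2025.

A. Montanari and B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.

A. B. Owen. Infinitely imbalanced logistic regression. *JMLR*, 2007.

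F. Salehi, E. Abbasi, and B. Hassibi. The impact of regularization on high-dimensional logistic regression. *NeurIPS*, 2019.

V. Spokoiny. Finite sample expansions and risk bounds in high-dimensional SLS models. arXiv:2404.14227, 2024.

P. Sterzinger. Proportional-limit asymptotics for Diaconis-Ylvisaker-penalised logistic regression with fitted intercept. arXiv:2609.09831, 2026.

V. N. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.*, 1978.

P. Sur and E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.

J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Wang. Logistic regression for massive data with rare events. *ICML*, 2020.

C. Yaakoubi, C. Louart, M. Tiomoko, and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. Preprint, 2026.

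A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Relat. Fields*, 2018.

## A PROOFS FOR THEOREMS IN SECTION 4

Throughout, $n$ is large and $C$ is a constant independent of $n$. "Sub-Gaussian" means $C$-sub-Gaussian, and all dimensions are at most $Cn$. The vectors $G,\tilde G$ are independent standard Gaussians. Each limit holds along every admissible sequence, so it is uniform once the constants in the assumptions are fixed.

### A.1 PRELIMINARIES

We use three published inequalities.

**(T1) Talagrand's comparison** [Vershynin, 2018, Section 8.6]. If $x$ is $K$-sub-Gaussian and $\nu$ is a seminorm, then $(\mathbb E\nu(x)^4)^{1/4}\le C_0K\,\mathbb E\nu(G)$ for a universal $C_0$.

**(T2) Gaussian matrix series** [Tropp, 2015, Chapter 4]. For symmetric $q\times q$ matrices $H_j$,
$$\mathbb E\Big\|\sum_jG_jH_j\Big\|\le\Big(2\log(2q)\Big\|\sum_jH_j^2\Big\|\Big)^{1/2}.$$

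**(T3) Second-order Poincaré inequality** [Chatterjee, 2009, Theorem 2.2]. Let $f$ be $C^2$, and let $f(G)$ have a finite fourth moment and variance $\sigma^2>0$. Its total variation distance from the normal law with the same mean and variance is at most $2\sqrt5\,\kappa_1\kappa_2/\sigma^2$, where $\kappa_1^4=\mathbb E\|\nabla f(G)\|^4$ and $\kappa_2^4=\mathbb E\|\nabla^2f(G)\|^4$.

We also use four elementary facts about independent sub-Gaussian vectors $x,\tilde x$.

**(F1)** $|\log\mathbb Ee^{\beta'x}|\le C(1+\|\beta\|^2)$. By convexity, the gradient of $\log\mathbb Ee^{\beta'x}$ has norm at most $C(1+\|\beta\|)$.

**(F2)** For fixed $t>0$, $\mathbb Ee^{t\|x\|^2/n}$ is bounded. Indeed, it equals $\mathbb E\exp(\sqrt{2t/n}\,G'x)$, which is at most $\mathbb E\exp(C+Ct\|G\|^2/n)$.

**(F3)** If $\|B\|\le C$, then $\mathbb E\exp(|x'B\tilde x|/\sqrt n)\le C$. Apply (F1) to $\tilde x$, then (F2) to $x$.

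**(F4)** A law whose density relative to a sub-Gaussian law has $L^2$ norm $D$ is sub-Gaussian with constant $C\sqrt{1+\log D}$. This follows from the Cauchy–Schwarz and Jensen inequalities.

### A.2 THREE LEMMAS

Call a random vector $T$ *regular* if $T=h(G)$, where $h$ is $C/\sqrt n$-Lipschitz and $\mathbb E\|T\|^2\le C$. Gaussian concentration shows that $\mathbb Ee^{t\|T\|^2}$ is then bounded for each fixed $t$. Let $T^\circ$ be Gaussian with the mean and covariance of $T$. The Gaussian Poincaré inequality gives $\|\operatorname{Cov}T\|\le C/n$, so $T^\circ$ is also regular. Define
$$\Psi(T)=\log\mathbb E_0\exp\big(x'\mathbb ET+\tfrac12x'\operatorname{Cov}(T)x\big)=\log\mathbb Ee^{\Lambda(T^\circ)}.$$

**Lemma A.1 (Projections on Sub-Gaussian Directions).** *Let $T$ be regular, let $x$ be sub-Gaussian and independent of $T$ and $T^\circ$, and let $\phi(x,u)$ be bounded by 1 and 1-Lipschitz in $u$. Then*
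$$\mathbb E\big|\mathbb E_x\phi(x,x'T)-\mathbb E\phi(x,x'T^\circ)\big|\le C\Big(\frac{\log n}n\Big)^{1/8}.\tag{9}$$
*Moreover, $\mathbb E|\Lambda(T)-\Psi(T)|\to0$.*

*Proof.* The map $\beta\mapsto\mathbb E_x\phi(x,x'\beta)$ is $C$-Lipschitz. Its value at $T$ therefore has variance at most $C/n$, and it suffices to compare expectations.

For $0<\varepsilon<1$, put $\rho=\sqrt{1-\varepsilon^2}$ and $h_\varepsilon(z)=\mathbb Eh(\rho z+\varepsilon\tilde G)$. Then $\mathbb Eh_\varepsilon(G)=\mathbb ET$, and
$$\mathbb E\|h_\varepsilon(G)-T\|^2\le\frac Cn\,\mathbb E\|(1-\rho)G-\varepsilon\tilde G\|^2\le C\varepsilon^2.$$
Let $f_x=x'h_\varepsilon$. Since $\|\mathbb Exx'\|\le C$, the variables $f_x(G)$ and $x'T$ are within $C\varepsilon$ in $L^2$. So are their conditional standard deviations given $x$, and their conditional means agree. Replacing $T$ by $h_\varepsilon(G)$ thus changes both expectations by at most $C\varepsilon$.

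Let $H_j(z)$ be the Hessian of coordinate $j$ of $h_\varepsilon$. For a unit vector $w$, Gaussian integration by parts gives
$$H_j(z)w=\frac{\rho^2}\varepsilon\,\mathbb E\big[\partial_wh_j(\rho z+\varepsilon\tilde G)\,\tilde G\big].$$
The coordinates of $\tilde G$ are orthonormal in $L^2$, so Bessel's inequality yields
$$w'\Big(\sum_jH_j(z)^2\Big)w\le\varepsilon^{-2}\,\mathbb E\|\partial_wh(\rho z+\varepsilon\tilde G)\|^2\le\frac C{\varepsilon^2n}.$$
For fixed $z$, the quantity $\|\nabla^2f_x(z)\|=\|\sum_jx_jH_j(z)\|$ is a seminorm in $x$. By (T1) and (T2),
$$\mathbb E_x\|\nabla^2f_x(z)\|^4\le C\Big(\frac{\log n}{\varepsilon^2n}\Big)^2\quad\text{for every }z.$$
Also $\|\nabla f_x\|\le C\|x\|/\sqrt n$, which has a bounded fourth moment.

Now fix $x$ and apply (T3) to $f_x$. Replacing $f_x(G)$ by a normal variable with the same mean and variance changes the expectation of $\phi(x,\cdot)$ by at most
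$$\min\{2\sigma,\ C\kappa_1\kappa_2/\sigma^2\}\le C(\kappa_1\kappa_2)^{1/3}.$$
Averaging over $x$ with Hölder's inequality bounds the total error by $C\varepsilon+C\{\log n/(\varepsilon^2n)\}^{1/6}$. Taking $\varepsilon=(\log n/n)^{1/8}$ proves (9).

For the last claim, take $x\sim P_0$ and apply (9) to $\min(e^u,L)/L$. By (F1), $\mathbb Ee^{2x'T}$ and $\mathbb Ee^{2x'T^\circ}$ are bounded, so truncating at $L$ costs at most $C/L$. Letting $n\to\infty$ and then $L\to\infty$ gives $e^{\Lambda(T)}-e^{\Psi(T)}\to0$ in $L^1$. Finally, $\Psi(T)$ is bounded and $|\Lambda(T)|\le C(1+\|T\|^2)$ is uniformly integrable. ∎

**Lemma A.2 (Gaussian Coupling).** *Let $\xi=n^{-1}\sum_iv_i$, where the sum has at most $Cn$ independent, centered, sub-Gaussian terms. There is a coupling with $\xi^\circ\sim\mathcal N(0,\operatorname{Cov}\xi)$ such that $\mathbb E\|\xi-\xi^\circ\|\le Cn^{-1/12}$.*

*Proof.* By Kantorovich duality, it suffices to bound $|\mathbb Ef(\xi)-\mathbb Ef(\xi^\circ)|$ for 1-Lipschitz $f$. Let $\varepsilon=n^{-1/12}$. Adding an independent $\varepsilon G/\sqrt n$ to both vectors costs at most $C\varepsilon$. We then replace the $v_i$ one at a time by Gaussians with the same covariance. These are also sub-Gaussian.

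For a centered sub-Gaussian $v$, put $u=v/(\varepsilon\sqrt n)$, so that $\varepsilon G/\sqrt n+v/n=\varepsilon(G+u)/\sqrt n$. The density of $G+u$ relative to that of $G$ is
$$D_v(z)=\mathbb E_u\exp(u'z-\|u\|^2/2).$$
Its Hermite component of degree $j$ depends only on $\mathbb Eu^{\otimes j}$. That component has squared $L^2$ norm $\mathbb E(u'\tilde u)^j/j!$, where $\tilde u$ is an independent copy. With $\eta=1/(\varepsilon^2\sqrt n)\le1$, fact (F3) gives
$$\sum_{j\ge3}\frac{\mathbb E|u'\tilde u|^j}{j!}\le\eta^3\,\mathbb E\exp\big(|v'\tilde v|/\sqrt n\big)\le C\eta^3.$$
The components of degree at most two agree for $v_i$ and its replacement. Their densities therefore differ by a mean-zero function of $L^2$ norm at most $C\eta^{3/2}$.

Condition on the sum $c$ of the other terms. The variable $f(c+\varepsilon G/\sqrt n)$ has standard deviation at most $\varepsilon/\sqrt n$. By Cauchy–Schwarz, one replacement costs at most $C\varepsilon\eta^{3/2}/\sqrt n$. All replacements together cost at most $C\varepsilon^{-2}n^{-1/4}=Cn^{-1/12}$. ∎

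Define
$$J_u(\theta)=\sum_kr_k\Lambda(\theta_k)-u'\theta+g(\theta),\qquad\hat F(u)=\arg\min_\theta J_u(\theta).$$
Strong convexity makes $\hat F$ a $K$-Lipschitz map. It sends the bounded vector $[r_k\nabla\Lambda(b_k)]_k$ to $b$, so $\|\hat F(u)\|\le C(1+\|u\|)$. Assumptions (A1) and (A2) give $\|\mu\|\le C$, $\|\Gamma\|\le C/n$ and $\mathbb E\|a\|^2\le C$.

**Lemma A.3 (Reduction to the Case Sums).** *Under (A1)–(A3), $\|\hat\theta-\hat F(a)\|\to0$ in probability. This remains true if (1) uses a random convex penalty that differs from $g$ by $o_P(1)$ uniformly on each ball of fixed radius.*

*Proof.* Put $\pi_k=n_k/N$ and $\alpha_k=\log\pi_k+\gamma_k$. After dividing by $n$ and dropping a constant, the objective (1) is
$$L_N(\gamma,\theta)=\frac1n\sum_{k,i}\log\big(1+\pi_ke^{\gamma_k+\theta_k'x_i}\big)-\sum_kr_k\gamma_k-a'\theta+g(\theta).$$
Let $L_\infty$ be the same expression with the first sum replaced by $\sum_kr_ke^{\gamma_k+\Lambda(\theta_k)}$. It is minimized at $\theta^0=\hat F(a)$ and $\gamma_k^0=-\Lambda(\theta_k^0)$. With $\omega(u)=e^u-1-u$,
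$$L_\infty-\min L_\infty\ge\frac{\|\theta-\theta^0\|^2}{2K}+\sum_kr_k\,\omega\big(\gamma_k+\Lambda(\theta_k)\big).$$
Since $a=O_P(1)$, we may restrict to $\|a\|\le R$ for a fixed $R$. Then $(\gamma^0,\theta^0)$ lies in a fixed ball. By (F1), the right side is at least some $c(R,\varepsilon)>0$ on the sphere of radius $\varepsilon$ around that point. As $L_N$ is convex, it suffices to prove the following two bounds.

*Lower bound: $L_N\ge L_\infty-o_P(1)$ uniformly on fixed balls.* Drop the cases from the first sum, since their terms are nonnegative. For controls, use
$$\pi^{-1}\log(1+\pi e^u)\ge\min(e^u,L)-\pi L^2.$$
The function $\min(e^u,L)$ is $L$-Lipschitz. By symmetrization and contraction, its average over controls is uniformly within $O_P(L\sqrt{p/N})$ of its mean. By (F1), that mean is within $C/L$ of $e^{\gamma_k+\Lambda(\theta_k)}$. Let $n\to\infty$ and then $L\to\infty$.

*Upper bound: $L_N\le L_\infty+o_P(1)$ at $(\gamma^0,\theta^0)$.* This point is independent of the controls. Their contribution is bounded using $\log(1+\pi e^u)\le\pi e^u$ and Chebyshev's inequality. For cases, splitting at $u=\frac12\log(1/\pi)$ gives, for small $\pi$,
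$$\log(1+\pi e^u)\le\sqrt\pi+\frac{2u^2}{\log(1/\pi)}.$$
The matrix of case features has $O(n)$ independent sub-Gaussian rows and $O(n)$ columns. The standard net argument bounds its operator norm by $O_P(\sqrt n)$. Hence $n^{-1}\sum_{\text{cases}}(\gamma_k^0+x_i'\theta_k^0)^2=O_P(1)$, and the cases contribute $o_P(1)$.

Neither bound is affected by a locally uniform $o_P(1)$ change of penalty. ∎

### A.3 PROOFS OF THEOREM 4.1 AND ITS CONSEQUENCES

*Proof of Theorem 4.1.* **(a)** On the Hilbert space of square-integrable $\mathbb R^{Mp}$-valued functions $T$ of $a^\circ$, define
$$\mathcal J(T)=\sum_kr_k\Psi(T_k)+\mathbb E\big[g(T)-T'a^\circ\big].\tag{10}$$
For each $x$, the exponent $x'\mathbb ET_k+\frac12\operatorname{Var}(x'T_k)$ is convex in $T$. Hölder's inequality then shows that $\Psi$ is convex. Thus $\mathcal J$ is $K^{-1}$-strongly convex. It is lower semicontinuous and finite at $T\equiv b$, so it has a unique minimizer $T^*$.

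Because $P_0$ has bounded support, $\Psi$ is differentiable. Its gradient at $T_k$ is $m_k+S_k(T_k-\mathbb ET_k)$, where $m_k$ and $S_k$ come from (3) with the mean and covariance of $T_k$. The other term of (10) is an expectation of a pointwise convex function. Hence $T$ minimizes $\mathcal J$ if and only if
$$a^\circ-\big[r_k\{m_k+S_k(T_k-\mathbb ET_k)\}\big]_k\in\partial g(T)\quad\text{almost surely.}$$
This is the optimality condition for (4) at $u=a^\circ$. The mean and covariance of $T^*$ therefore solve (3)–(5). Conversely, any solution makes $F(a^\circ)$ a minimizer, so $F(a^\circ)=T^*$ and the solution is unique.

**(b)** Jensen's inequality and (A3) give
$$C\ge\mathcal J(b)\ge\mathcal J(T^*)\ge\frac1{2K}\mathbb E\|T^*-b\|^2-C\big(\mathbb E\|T^*\|^2\big)^{1/2},$$
so $\mathbb E\|T^*\|^2\le C$. Both $F$ and $\hat F$ are $K$-Lipschitz, and $a^\circ=\mu+\Gamma^{1/2}G$. Thus $T^*=F(a^\circ)$ and $\hat T=\hat F(a^\circ)$ are regular.

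Apply Lemma A.1 to each block of both vectors. Since $\hat T$ minimizes $J_{a^\circ}$ pointwise,
$$\mathcal J(\hat T)=\mathbb EJ_{a^\circ}(\hat T)+o(1)\le\mathbb EJ_{a^\circ}(T^*)+o(1)=\mathcal J(T^*)+o(1).$$
Strong convexity yields $\mathbb E\|\hat T-T^*\|^2\to0$. Couple $a$ and $a^\circ$ by Lemma A.2. With Lemma A.3, each consecutive pair in the list
$$\hat\theta,\quad\hat F(a),\quad\hat F(a^\circ),\quad F(a^\circ),\quad F(a)$$
differs by $o_P(1)$.

**(c)** The left side of (6) is a $C$-Lipschitz function of $\hat\theta_k$. Replace $\hat\theta_k$ by $T_k^*$ using (b), and apply (9). ∎

*Proof of Corollary 4.2.* By (F1), Theorem 4.1(b) and Lemma A.1, $\Lambda(\hat\theta_1)=\Psi(T_1^*)+o_P(1)$. The variable $(\mathbb Ex^+)'T_1^*$ has variance $O(1/n)$, which proves the first claim. For the AUC, apply (6) to the sub-Gaussian vector $d$. Bound the step function above and below by Lipschitz functions that agree with it outside $[-\varepsilon,\varepsilon]$, and let $\varepsilon\downarrow0$. ∎

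*Proof of Proposition 4.3.* The left side of (8) minus the right side is strictly increasing. It is negative at $\frac12$ and tends to infinity at 1, so there is a unique root $q>\frac12$.

Here $\mu=0$ and $\Gamma=n^{-1}\operatorname{diag}(1,\frac12I)$. Set
$$\bar\theta_1=(t,0),\qquad\Sigma_1=\frac1n\operatorname{diag}\Big(\frac1{(1+\lambda)^2},\ \frac{I}{2(q+\lambda)^2}\Big).$$
Under $Q_1$, the entries of $\epsilon$ remain independent uniform signs. The log-odds of $u=1$ are $2t+\kappa/\{4(q+\lambda)^2\}$, so (8) gives $Q_1(u=1)=q$. Hence $m_1=(2q-1,0)$ and $S_1=\operatorname{diag}(1,qI)$, and (7) holds. The first coordinate of $F(a^\circ)$ has mean $t$ and variance $O(1/n)$. Theorem 4.1(b) completes the proof. ∎

### A.4 PROOF OF THEOREM 4.4

Write $\theta=b+\delta$, $A(\theta)=\operatorname{Cov}_{P_\theta}(x)$, and $Z_Q=\mathbb E_0e^{b'x+\|x\|^2/(2s)}$. Let $\|\cdot\|_F$ and $\|\cdot\|_*$ be the Frobenius and nuclear norms. By (F1), (F2) and (F4), the law $Q$ is sub-Gaussian, and $P_\theta$ is sub-Gaussian with constant $C(1+\|\theta\|)$. In particular, $\|S\|\le C$, and $\|\theta\|$, $\|\bar z\|$ and $\|A(\theta)\|$ have bounded moments of every fixed order.

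**Step 1: a Gaussian linear model.** Let $\zeta\sim\mathcal N(0,B)$ with $\|B\|\le C/n$, and put $w_x=\exp(\zeta'x-\frac12x'Bx)$. For independent $x,\tilde x\sim Q$, put $c=x'B\tilde x$. Then $\mathbb E_\zeta[w_xw_{\tilde x}]=e^c$ and $\mathbb E_\zeta[w_x\,\zeta'\tilde x]=c$. Expanding the squares and using (F3),
$$\begin{aligned}
\mathbb E(\mathbb E_Qw_x-1)^2&=\mathbb E[e^c-1]=O(n^{-1/2}),\\
\mathbb E\|\mathbb E_Q[w_xx]-m-S\zeta\|^2&=\mathbb E[x'\tilde x\,(e^c-1-c)]=O(n^{-1/2}),\\
\mathbb E\|\mathbb E_Q[w_xxx']-S\|_F^2&=\mathbb E[(x'\tilde x)^2(e^c-1)]=O(n^{1/2}).
\end{aligned}\tag{11}$$

Take $\zeta=\delta$ and $B=I/s$. Then $e^{\theta'x}P_0=Z_Q\,w_xQ$. Since $\|\cdot\|_*\le\sqrt p\,\|\cdot\|_F$, we obtain
$$\Lambda(\theta)=\log Z_Q+o_P(1),\qquad\nabla\Lambda(\theta)=m+S\delta+o_P(1),\qquad\mathbb E\|A(\theta)-S\|_*=o(n).\tag{12}$$
The last statement uses uniform integrability and the fact that centering changes the second moment matrix by $O_P(1)$ in nuclear norm.

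Apply Lemma A.2 conditionally on $\theta$, which lies in a fixed ball with probability tending to one. The Powers–Størmer inequality gives $\|A(\theta)^{1/2}-S^{1/2}\|_F^2\le\|A(\theta)-S\|_*$. We can therefore construct $G$ independent of $\delta$ such that
$$\bar z=m+S\delta+(S/n)^{1/2}G+o_P(1).\tag{13}$$
Define $\delta^\circ=nV\{S\delta+(S/n)^{1/2}G\}$ and $\Delta=\delta-\delta^\circ$. These are jointly Gaussian with $\delta$, and
$$\operatorname{Cov}(\Delta)=\operatorname{Cov}(\Delta,\delta)=V,\qquad\operatorname{Cov}(\delta^\circ)=I/s-V.$$

**Step 2: part (a).** First use the true $m$ and $S$ in (2). By (13), $\check\theta=b+\delta^\circ+o_P(1)$. Bounded fourth moments give $\mathbb E\|\theta-\check\theta-\Delta\|^2\to0$, which proves the squared error claim. Next,
$$\mathcal R(\check f)=(\theta-\check\theta)'\nabla\Lambda(\theta)-\tfrac12\mathbb E_{P_\theta}[x'Vx]-\Lambda(\theta)+\log\mathbb E_0e^{\check f}.$$
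The first term is $\Delta'(m+S\delta)+o_P(1)$. This Gaussian polynomial has mean $\operatorname{tr}(SV)$ and variance $O(1/n)$. By (12), the second term is $-\frac12\operatorname{tr}(SV)+o_P(1)$.

In the last term, (F1) and (F4) let us replace $\check\theta$ by $b+\delta^\circ$. Applying (11) with $\zeta=\delta^\circ$ then gives
$$\mathbb E_0\exp\{(b+\delta^\circ)'x+\tfrac12x'Vx\}=Z_Q\,\mathbb E_Qw_x=Z_Q\{1+o_P(1)\}.$$
The last two terms thus cancel up to $o_P(1)$. Convergence holds in $L^1$ because $0\le\mathcal R(\check f)\le C(1+\|\theta\|^2+\|\check\theta\|^2)$.

Now use the estimates $\hat m$ and $\hat S$. The unnormalized weights and their reciprocals have bounded moments of every fixed order. Since $p/N\to0$, a variance calculation gives $\|\hat m-m\|=o_P(1)$. It also gives $\|(\hat S-S)v\|=o_P(1)\|v\|$ for every $v$ independent of the controls. We have
$$n\hat V-nV=(n\hat V)(S-\hat S)(nV),\qquad\|n\hat V\|\le K.$$
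Hence $\check\theta$ changes by $o_P(1)$, and so does the quadratic term of $\check f$ at a new patient.

Both quadratic terms lie between 0 and $\|x\|^2/(2s)$. By (F2) and uniform integrability, $\mathcal R(\check f)$ changes by $o_P(1)$. Finally, $\|\hat m\|$ is bounded in $L^4$. To see this, apply the Marcinkiewicz–Zygmund inequality to its numerator and Jensen's inequality to its reciprocal denominator. Both limits in (a) therefore persist.

**Step 3: part (b).** With $P_0$ known, controls carry no information about $\theta$. Given $j$ cases, the negative log posterior has Hessian $sI+jA(\theta)$. The Fisher information matrix $\mathcal I$ of the posterior density therefore has mean $sI+j\,\mathbb EA(\theta)$.

We use two standard facts [Dembo et al., 1991]. A density with Fisher information $\mathcal I$ has covariance at least $\mathcal I^{-1}$, by the Cramér–Rao inequality. It has entropy at least $\frac12\log\det(2\pi e\,\mathcal I^{-1})$, by Stam's inequality. The first fact, Jensen's inequality and (12) give
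$$\mathbb E\|\tilde\theta-\theta\|^2\ge\operatorname{tr}\{sI+n\,\mathbb EA(\theta)\}^{-1}=\operatorname{tr}V-o(1).$$

Let $\mathsf I_j$ be the mutual information between $\theta$ and $j$ cases, for $n\le j\le2n$. The second fact, Jensen's inequality and (12) give
$$\mathsf I_j\le\tfrac12\log\det(I+jS/s)+o(n).$$
For the reverse bound, apply Step 2 with $j$ cases and the true $m,S$. The error's second moment matrix is $V_j+E_j$, where $V_j=(jS+sI)^{-1}$ and $\|E_j\|_*=o(1)$. Gaussians maximize entropy for given second moments. The conditional entropy of $\theta$ is therefore at most
$$\tfrac12\log\det\{2\pi e(V_j+E_j)\}\le\tfrac12\log\det(2\pi eV_j)+\tfrac12\|V_j^{-1}\|\,\|E_j\|_*.$$
Since $\|V_j^{-1}\|\le Cn$, we conclude that
$$\mathsf I_j=\tfrac12\log\det(I+jS/s)+o(n).\tag{14}$$

Let $\bar P$ be the posterior predictive law after $n$ cases. Every predictor satisfies
$$\mathbb E\mathcal R(f)=(\mathsf I_{n+1}-\mathsf I_n)+\mathbb E\,\mathrm{KL}(\bar P\|P_f).\tag{15}$$
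The cases are conditionally i.i.d., so the increments of $\mathsf I_j$ are nonincreasing. Fix $\varepsilon\in(0,1)$ and let $j=\lceil(1+\varepsilon)n\rceil$. By (14),
$$\mathsf I_{n+1}-\mathsf I_n\ge\frac{\mathsf I_j-\mathsf I_n}{j-n}\ge\tfrac12\operatorname{tr}(SV_j)-o(1)\ge\frac n{2j}\operatorname{tr}(SV)-o(1).$$
As $\operatorname{tr}(SV)\le K$, letting $\varepsilon\downarrow0$ proves (b).

**Step 4: part (c).** Take $\zeta=\delta^\circ$ in (11). Then $P_{b+\delta^\circ}\propto e^{-x'Vx/2}w_xQ$. By hypothesis, $e^{-x'Vx/2}$ is within $o(1)$ in $L^4(Q)$ of a constant that is bounded away from zero. Hölder's inequality and (11) give
$$\nabla\Lambda(b+\delta^\circ)=m+S\delta^\circ+o_P(1).$$
By (13), the gradient of $J_{\bar z}$ at $b+\delta^\circ$ is
$$m+(S+sI/n)\delta^\circ-\bar z+o_P(1)=o_P(1).$$
Strong convexity and Lemma A.3, applied conditionally on $\theta$, give $\hat\theta=b+\delta^\circ+o_P(1)$. Adding a constant to a score does not change $\mathcal R$. The uniform integrability argument of Step 2 then shows that the excess log-loss of $\hat\theta$ is $\mathcal R(\check f)+o_P(1)$.

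**Step 5: part (d).** Let $\check f$ use the true $m,S$, and suppose the linear score $f$ attains the bound. By (15) and Pinsker's inequality, both $P_f$ and $P_{\check f}$ are within $o_P(1)$ of $\bar P$ in total variation. Their densities relative to $P_0$ therefore differ by $o_P(1)$ at an independent $x\sim P_0$.

The log density of $P_{\check f}$ at $x$ is $O_P(1)$, so the two log densities also differ by $o_P(1)$. That difference is $\frac12x'Vx$ plus a data-dependent affine function of $x$. By Fubini's theorem, for each $n$ we can fix a value of the data so that the difference still tends to zero in $P_0$-probability. This gives the required affine function. ∎
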